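# Bracketing Multivariate Black Box Functions: The Asymptotic Efficiency of One-Step Optimal Sampling

Claude

*Autonomous unpublished manuscript*

## Statement of scope and purpose

When evaluations of a function are expensive, a natural rule is to evaluate wherever the guaranteed gain is largest. Such a rule looks only one step ahead. We bound what it wastes over a long run when it is used to bracket a Lipschitz function of any number of variables. The results are asymptotic in the tolerance, and they require the slope of the function to be below the Lipschitz constant on a set of positive measure.

## Abstract

Let $f$ be $L$-Lipschitz on a convex body in Euclidean $\mathbb R^d$, with $L$ known and $|\nabla f|<L$ on a set of positive measure. We count the evaluations needed to reduce the volume between the upper and lower Lipschitz bounds to $\varepsilon$, as $\varepsilon\to0$ with $f$ and $d$ fixed. The least possible number, even for a sampler who knows $f$, is asymptotic to $(2Lq_d/\varepsilon)^dA^{d+1}$, where $q_d$ is Zador's constant and $A=\int\sqrt{1-|\nabla f|^2/L^2}$. A black box procedure that is given $\varepsilon$ attains it. Our main result concerns the rule that maximizes the minimal removal region on each iteration. In the same limit, this rule needs at most $4$ times the least number in every dimension. It also needs at most $1+Cd^{-1/5}$ times that number, where $C$ is an absolute constant. For the univariate midpoint procedure the sharp factor is $9/8$.

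**Key words:** Lipschitz functions, function estimation, sampling strategy, one-step optimality, quantization.

## 1 Introduction

Finitely many values of a Lipschitz function confine its graph to a bracket. Zabinsky, Smith and Kristinsdottir [14] proposed shrinking the bracket by sampling where the smallest possible removal region is largest. They showed that, in one variable, this point is the midpoint of the largest parallelogram. Their aim was a tight bracket in the fewest iterations, but their analysis concerns a single iteration. The distinction between one-step optimality and optimality of a whole run is developed, for worst case errors, in [12].

Several authors compare a sampling procedure with the best set of points for the function at hand. In [2] a univariate procedure is shown to be within a logarithmic factor of that benchmark, and the factor is shown to be unavoidable in a bound that is uniform in the function. Univariate monotone functions are treated in [5]. In [1] and [16] the task is to certify a maximum of a multivariate Lipschitz function, rather than to bracket all of it.

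When the function is constant, our problem becomes the location, or quantization, problem of minimizing the mean distance to $n$ points. Its optimal value is described by Zador's theorem [6, 15]. In [3] and [8] placing the points greedily is shown to give the optimal order of convergence. Converted into numbers of points, the constants obtained there lose a factor exponential in $d$.

In this paper we analyze the whole run of the rule of [14] in $d$ variables. We assume only that $f$ is $L$-Lipschitz on a convex body and that $|\nabla f|<L$ on a set of positive measure. The second condition is automatic if $L$ overestimates the true constant. We fix $f$ and let the tolerance tend to zero. Theorem 1 determines the least number of evaluations. Theorem 2 shows that the rule exceeds it by a factor of at most $4$, and by a factor that tends to $1$ as $d$ grows. Theorem 3 gives the sharp factor $9/8$ for the original univariate procedure.

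The analysis starts from the formula $(L^2\Delta x^2-\Delta f^2)/2L$ for the area of a parallelogram in [14]. Its numerator is the quadratic form of special relativity, and Lorentz transformations preserve brackets and removal regions in every dimension. This symmetry identifies the quantity $A$. It also shows that guarding against the worst function value costs asymptotically nothing.

## 2 Methodology

Let $D\subset\mathbb R^d$ be compact and convex with nonempty interior. We write $|\cdot|$ for both Euclidean norm and volume, and $\omega_d$ for the volume of the unit ball. Dividing $f$ and $\varepsilon$ by $L$, we take $L=1$. A finite nonempty set $S\subset D$ gives the bounds and the bracket volume

$$\overline F(x)=\min_{s\in S}\,(f(s)+|x-s|),\qquad \underline F(x)=\max_{s\in S}\,(f(s)-|x-s|),\qquad V(S)=\int_D(\overline F-\underline F).$$

Both bounds are 1-Lipschitz and agree with the data. Hence $V(S)/2$ is the smallest error that can be guaranteed, either for $f$ in $L^1$ or for its integral. Our benchmark is

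$$N^*(\varepsilon)=\min\{\#S: V(S)\le\varepsilon\}.$$

If evaluation at $a$ returns $y\in[\underline F(a),\overline F(a)]$, the volume removed from the bracket is

$$R_S(a,y)=\int_D\Big[(\overline F(z)-y-|z-a|)_++(y-|z-a|-\underline F(z))_+\Big]dz. \tag{1}$$

This formula defines a convex function of all real $y$, whose minimum is attained in $[\underline F(a),\overline F(a)]$. The largest guaranteed removal is therefore

$$M(S)=\max_{a\in D}\ \min_{y\in\mathbb R}R_S(a,y). \tag{2}$$

The maximum exists by upper semicontinuity, and $M(S)$ does not increase when $S$ grows. The **removal rule** is the following procedure.

**Step 1** Evaluate $f$ on any finite nonempty set $S$, chosen independently of $\varepsilon$.

**Step 2** If $V(S)\le\varepsilon$, stop.

**Step 3** Evaluate $f$ at any point attaining the maximum in (2), add it to $S$, and return to Step 2.

Let $N(\varepsilon)$ be the number of evaluations used. We do not count the work of solving (2).

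The gradient of $f$ exists almost everywhere. Put

$$w=\sqrt{1-|\nabla f|^2},\qquad d\nu=w\,dx,\qquad A=\nu(D).$$

Thus $A$ is the area of the graph of $f$ in the Lorentz metric. Also put

$$\psi^\pm(x,s)=|s-x|\pm(f(s)-f(x)),\qquad u^\pm(x)=\min_{s\in S}\psi^\pm(x,s).$$

Then $u^+=\overline F-f$ and $u^-=f-\underline F$. Where $w>0$ we write $r^\pm=u^\pm/w$. By the Lipschitz condition, $\psi^\pm$ is nonnegative and does not decrease when one argument moves away from the other along a ray. We call this *ray monotonicity*.

For $|g|<1$ let $w_g=\sqrt{1-|g|^2}$. Let $T_g$ be the linear map that multiplies the component along $g$ by $w_g$ and fixes the orthogonal components. Then $\det T_g=w_g$ and $|T_gz|^2=|z|^2-(g\cdot z)^2$. Squaring shows that, for $t>0$,

$$|z|\pm g\cdot z\le w_gt\quad\Longleftrightarrow\quad|T_gz\pm tg|\le t. \tag{3}$$

We use Zador's theorem [6, Theorem 6.2] in the following form. There is a constant $q_d>0$, with $q_1=1/4$, such that every compact $\Omega\subset\mathbb R^d$ of positive volume satisfies

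$$\lim_{n\to\infty}n^{1/d}\inf_{\#Y\le n}\int_\Omega\operatorname{dist}(y,Y)\,dy=q_d|\Omega|^{1+1/d}. \tag{4}$$

For comparison we define a **planned procedure**, which uses the value of $\varepsilon$ to place its points. We take $\varepsilon$ small.

**Step 1′** Evaluate $f$ at the vertices of the cubes of the grid $\sqrt\varepsilon\,\mathbb Z^d$ that lie in $D$. For each such cube $Q$, let $g_Q$ be the vector of difference quotients along the edges at one vertex. Call $Q$ *active* if $|g_Q|<1$ and $w_{g_Q}\ge\varepsilon^{1/8}$. Let $\hat A=\sum w_{g_Q}|Q|$, summed over active cubes. If $\hat A=0$, skip Step 2′.

**Step 2′** Let $k=\lceil\varepsilon^{-1/8}\rceil$. Choose a set $X$ of $k^d$ points minimizing the mean of $\operatorname{dist}(\cdot,X)$ over $[0,k]^d$, and call this mean $q$. Put $\Lambda=X+k\mathbb Z^d$ and $h=\varepsilon/(2q\hat A)$. In each active cube evaluate $f$ on $Q\cap hT_{g_Q}^{-1}\Lambda$.

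**Step 3′** Continue with Steps 2 and 3 of the removal rule.

## 3 The least number of evaluations

Lemma 1 gives rough bounds on the width of the bracket. Lemma 2 compares any bracket with a location problem on a set of volume $A$. Together they determine $N^*$.

**Lemma 1** *There is a constant $C$, depending only on $D$, such that:*

*(a) $\overline F-\underline F\le CM(S)^{1/(d+1)}$ everywhere on $D$.*

*(b) After $m\ge1$ executions of Step 3 from any nonempty starting set, $M(S)\le Cm^{-1-1/d}$.*

*(c) If $M(S_k)\le h_k^{d+1}$ and $h_k\to0$, then $u_k^\pm(x)=o(h_k)$ at every interior point $x$ where $f$ is differentiable and $|\nabla f(x)|=1$.*

**Proof.** (a) Let $\gamma=\overline F(a)-\underline F(a)\le2\operatorname{diam}D$. For each $y$, one of the two terms in (1) is at least $\gamma/2$ at $z=a$. That term is 2-Lipschitz in $z$, so it is at least $\gamma/4$ on $D\cap B(a,\gamma/8)$. By convexity this set has volume at least $c\gamma^d$.

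(b) Let $V_m,M_m$ be the values after $m$ executions. By (a), $V_{m+1}\le V_m-M_m\le V_m-cV_m^{d+1}$. Thus $V_{m+1}^{-d}\ge V_m^{-d}+cd$ while the volumes are positive, and $V_m\le C(m+1)^{-1/d}$. Since $M_m$ is nonincreasing, $\lceil m/2\rceil M_m\le V_{\lfloor m/2\rfloor}$.

(c) By symmetry it suffices to treat $u^+$. Move $(x,f(x))$ to the origin and divide lengths and function values by $h_k$. Then $M\le1$, and the rescaled functions converge locally uniformly to $z\mapsto g\cdot z$ with $|g|=1$. Suppose that $\overline F(0)\ge c>0$ along a subsequence. Take $a=-Kg$.

If $y\le c/2-K$, the first term in (1) is at least $c/2$ on the segment from $0$ to $a$, because $\overline F(z)\ge c-|z|$. Otherwise the second term is at least $c/2-o(1)$ on the segment from $a$ to $2a$, because $\underline F(z)\le g\cdot z+o(1)$ there. In both cases the integrand is at least $c/6$ within distance $c/12$ of a segment of length $K$. For large $K$ this contradicts $M\le1$. ■

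**Lemma 2** *Let $A>0$ and $\eta>0$. There are a compact set $\Omega$ of volume $A$ and a number $t_0>0$ with the following property. For every finite nonempty $S\subset D$ there is a set $Y$ with $\#Y\le\#S$ such that, for both signs and $0<t\le t_0$,*

$$\nu\{r^\pm>t\}\ge\big|\{y\in\Omega:\operatorname{dist}(y,Y)>(1+\eta)t\}\big|-\eta.$$

**Proof.** Let $\delta>0$ be small. By the theorems of Lusin and Egorov, all but $\delta/2$ of $\nu$ lies on a compact subset of the interior of $D$ on which $|\nabla f|<1$, the gradient is continuous, and the remainder in the definition of the derivative is uniformly small. Divide this set into finitely many pieces on which the gradient varies little, and shrink them to disjoint compact sets $G_j$ carrying all but $\delta$ of $\nu$. We obtain vectors $g_j$ with $|g_j|<1$ and a radius $\rho>0$ such that, for $x\in G_j$ and $|z|\le\rho$,

$$|w(x)/w_{g_j}-1|\le\delta,\qquad \psi^\pm(x,x+z)\ge(1-\delta)(|z|\pm g_j\cdot z).$$

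We may assume that the $\rho$-neighborhoods of the $G_j$ are disjoint and lie in $D$. On the $j$th neighborhood put $\Psi(x)=T_{g_j}x+b_j$, with the $b_j$ chosen to make the sets $\Omega_j=\Psi(G_j)$ disjoint. Elsewhere put $\Psi=0$. Let $Y=\Psi(S)$.

Suppose that $x\in G_j$ and $r^\pm(x)\le t$. If $t<(1-\delta)(1-|g_j|)\rho$, ray monotonicity shows that the point of $S$ attaining $u^\pm(x)$ lies within $\rho$ of $x$. With $t'=t(1+\delta)/(1-\delta)$, equation (3) then gives $\operatorname{dist}(\Psi(x)\mp t'g_j,Y)\le t'$. Changing variables,

$$\nu\{r^\pm>t\}\ge(1-\delta)\sum_j\big|\{y\in\Omega_j\mp t'g_j:\operatorname{dist}(y,Y)>t'\}\big|.$$

Translation is continuous in $L^1$. So for small $t$, removing the shifts changes the sum by at most $\delta$, whatever $Y$ is. Finally, the volume $\sum_jw_{g_j}|G_j|$ of $\Omega=\bigcup_j\Omega_j$ tends to $A$ as $\delta\to0$. Dilate $\Omega$ and $Y$ to make it exactly $A$, and take $\delta$ small in terms of $\eta$. ■

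**Theorem 1** *Let $f$ be 1-Lipschitz on $D$ with $A>0$. Then*

$$\lim_{\varepsilon\to0}\varepsilon^dN^*(\varepsilon)=(2q_d)^dA^{d+1},$$

*and the planned procedure uses $(1+o(1))N^*(\varepsilon)$ evaluations.*

**Proof.** We first prove the lower bound. Let $\#S\le n$ and $h=n^{-1/d}$, and fix $K$ and $\eta$. Since $V(S)\ge\int(r^++r^-)\,d\nu$, integrating Lemma 2 over $t\le Kh/(1+\eta)$ gives, for large $n$,

$$V(S)\ge\frac2{1+\eta}\int_\Omega\min\{\operatorname{dist}(y,Y),Kh\}\,dy-2\eta Kh.$$

Add to $Y$ the centers of those cubes of a grid of side $Kh/\sqrt d$ that meet $\Omega$. Since $\Omega$ is compact, there are $(A+o(1))(\sqrt d/K)^dn$ of them. The distance to the enlarged set is at most the integrand. By (4),

$$\liminf_{n\to\infty}n^{1/d}\inf_{\#S\le n}V(S)\ge\frac{2q_dA^{1+1/d}}{(1+\eta)\big(1+A(\sqrt d/K)^d\big)^{1/d}}-2\eta K.$$

Letting $\eta\to0$ and then $K\to\infty$ yields $\liminf\varepsilon^dN^*(\varepsilon)\ge(2q_d)^dA^{d+1}$.

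We now count the evaluations of the planned procedure, with $h$ as in Step 2′. At each interior point $x$ of differentiability, the cube $Q$ containing $x$ satisfies $g_Q\to\nabla f(x)$. Hence $\hat A\to A$ by bounded convergence. Also $q\to q_d$ by (4), so $h$ is of order $\varepsilon$.

Step 1′ uses $O(\varepsilon^{-d/2})$ points. For active $Q$, the set $hT_{g_Q}^{-1}\Lambda$ has density at most $w_{g_Q}h^{-d}$. Its period cell has diameter $O(\varepsilon^{3/4})=o(\sqrt\varepsilon)$, uniformly in $Q$. The number of points in Step 2′ is therefore at most

$$(1+o(1))\hat Ah^{-d}=(1+o(1))(2q_d/\varepsilon)^dA^{d+1}.$$

It remains to show that Step 3′ uses $o(\varepsilon^{-d})$ points. For $x$ in an active cube $Q$ define

$$U^\pm(x)=\min\{|s-x|\pm g_Q\cdot(s-x):s\in hT_{g_Q}^{-1}\Lambda\},$$

and put $U^\pm=0$ elsewhere. The right side is periodic in $x$. By (3), the set where it exceeds $w_{g_Q}t$ is a translate of $T_{g_Q}^{-1}\{\operatorname{dist}(\cdot,h\Lambda)>t\}$. Its mean is thus at most $w_{g_Q}hq$, and

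$$\int_D(U^++U^-)\le(1+o(1))\,2q\hat Ah=(1+o(1))\varepsilon.$$

Fix $\eta>0$, and let $S$ be the sample after Step 2′ and $\lceil\eta\varepsilon^{-d}\rceil$ executions of Step 3, ignoring the stopping test. By Lemma 1, $u^\pm\le C_\eta\varepsilon$ everywhere, and $u^\pm=o(\varepsilon)$ almost everywhere on $\{w=0\}$. The points within $\varepsilon^{3/4}$ of the grid hyperplanes have volume $o(1)$, so they contribute $o(\varepsilon)$ to $V(S)$.

Now let $x$ be an interior point of differentiability with $w(x)>0$, and consider those $\varepsilon$ for which $x$ lies outside this layer. Its cube is eventually active. If $U^\pm(x)<C_\eta\varepsilon$, the point attaining $U^\pm(x)$ is within $O(\varepsilon)$ of $x$, so it has been sampled. Differentiability gives $u^\pm(x)\le U^\pm(x)+o(\varepsilon)$. This inequality is trivial if $U^\pm(x)\ge C_\eta\varepsilon$. Bounded convergence now gives $V(S)\le(1+o(1))\varepsilon$.

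While $V>\varepsilon$, each further step removes at least $c\varepsilon^{d+1}$, by Lemma 1(a). So $o(\varepsilon^{-d})$ further steps suffice. Since $\eta$ was arbitrary, the proof is complete. ■

## 4 Sampling by the removal rule

Let $S_n$ be the sample of the removal rule after $n$ evaluations, with the stopping test ignored, and let $h=n^{-1/d}$. By Lemma 1,

$$\overline F-\underline F\le Ch\quad\text{on }D. \tag{5}$$

As in [3] and [8], we bound the gain of a step by the average gain over all candidate points. The new difficulty is that the rule does not see the actual gains, because it assumes the worst function value. Lemma 3 shows that this makes no difference for linear data. It extends the calculation in [14] that the worst value at a midpoint is the linearly interpolated one. Lemma 4 passes to general $f$, and Lemma 5 computes the average. Lemmas 6 and 7 are tools needed only for the bound that tends to $1$ with $d$.

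**Lemma 3** *Let $|g|<1$. Form $\overline F$, $\underline F$ and $R$ on all of $\mathbb R^d$ from the values of $z\mapsto g\cdot z$ on a nonempty closed set $\Sigma$. If $\overline F-\underline F\le C$, then*

$$\sup_a\ \min_{|y-g\cdot a|\le C}R(a,y)\ge R(0,0).$$

**Proof.** The first term of (1) is the volume of the part of the upward cone at $(a,y)$ that lies outside the upward cones at the data points. The second term is the corresponding volume for downward cones. Split $z$ into components parallel and orthogonal to $g$, and consider the Lorentz transformation

$$(z,y)\mapsto\Big(z_\perp+\frac{z_\parallel-yg}{w_g},\ \frac{y-g\cdot z}{w_g}\Big).$$

It preserves volume and both kinds of cone, and it sends $(z,g\cdot z)$ to $(T_gz,0)$. If $(p,t)$ is the image of $(a,y)$, it follows that $R(a,y)=R_0(p,t)$, where

$$R_0(p,t)=\int\big[(\chi_p(z)-t)_++(\chi_p(z)+t)_+\big]dz,\qquad\chi_p(z)=\operatorname{dist}(z,T_g\Sigma)-|z-p|.$$

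We have $\operatorname{dist}(\cdot,\Sigma)\le C/(1-|g|)$. Hence $R_0(\cdot,0)$ is bounded and continuous. It vanishes on $T_g\Sigma$. We may assume $R(0,0)>0$. For $\eta>0$, let $p$ maximize $R_0(p,0)-\eta|p|$. Then $R_0(p,0)\ge R(0,0)$, so $p\notin T_g\Sigma$.

The set $\{\chi_p\ge0\}$ is an intersection of half-spaces bounded by bisectors. Every zero of $\chi_p$ lies on one of those bisectors, and hence on the boundary of this convex set. The zeros therefore have measure zero. By dominated convergence, $R_0$ is differentiable at $(p,0)$, and the $t$-derivatives of its two terms cancel. The choice of $p$ gives $|\nabla_pR_0(p,0)|\le\eta$.

Take $a=T_g^{-1}p$. The convex function $y\mapsto R(a,y)$ then has derivative at most $\eta/w_g$ in absolute value at $y=g\cdot a$. Therefore $R(a,y)\ge R(0,0)-C\eta/w_g$ whenever $|y-g\cdot a|\le C$. Let $\eta\to0$. ■

**Lemma 4** *If $f$ is differentiable at an interior point $x$ and $|\nabla f(x)|<1$, then*

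$$R_{S_n}(x,f(x))\le M(S_n)+o(h^{d+1}).$$

**Proof.** Move $(x,f(x))$ to the origin and divide lengths and function values by $h$. Write $f_n,\Sigma_n,R_n,M_n$ for the rescaled objects. Then $f_n(z)\to g\cdot z$ locally uniformly, where $g=\nabla f(x)$. Suppose that $R_n(0,0)\ge M_n+c$ along a subsequence, with $c>0$.

Put $\rho=(C+1)/(1-|g|)$, with $C$ from (5). For $z$ in a bounded set and $n$ large, the rescaled $\psi^\pm(z,s)$ exceeds $C$ when $|s-z|=\rho$. By ray monotonicity it also does so when $|s-z|>\rho$. Thus both bounds at $z$ are attained at sample points within $\rho$ of $z$. For the same reason, the integrand of $R_n(0,0)$ vanishes outside $B(0,\rho)$.

Along a further subsequence, $\operatorname{dist}(\cdot,\Sigma_n)$ converges locally uniformly to the distance from a nonempty closed set $\Sigma$. By the previous paragraph, the bounds converge locally uniformly to those of Lemma 3, and $R_n(0,0)\to R(0,0)$. For fixed $a$, the minimum of $R_n(a,\cdot)$ is attained within $C$ of $f_n(a)$. Fatou's lemma gives

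$$\liminf M_n\ge\min_{|y-g\cdot a|\le C}R(a,y).$$

By Lemma 3, $\liminf M_n\ge R(0,0)$, a contradiction. ■

**Lemma 5** *For every $K>0$,*

$$A\,M(S_n)\ge\frac{\omega_d}{d+1}\sum_\pm\int\min\{r^\pm,Kh\}^{d+1}\,d\nu-o(h^{d+1}).$$

**Proof.** Let $G_\delta$ be the set of $a\in D$ such that $|f(z)-f(a)|\le(1-\delta)|z-a|$ for all $z\in D$ with $|z-a|<\delta$. Then $\nu(D\setminus G_\delta)\to0$ as $\delta\to0$. Equation (1) can be written

$$R_{S_n}(a,f(a))=\sum_\pm\int_D\big(u^\pm(z)-\psi^\pm(z,a)\big)_+dz.$$

For $a\in G_\delta$ and large $n$, the integrands are at most $Ch$. By ray monotonicity they vanish when $|z-a|>Ch/\delta$. So the removal is $O(h^{d+1})$ uniformly on $G_\delta$. Lemma 4, bounded convergence and Fubini's theorem give

$$A\,M(S_n)+o(h^{d+1})\ge\sum_\pm\int_{G_\delta}\left[\int_{G_\delta}\big(u^\pm(z)-\psi^\pm(z,a)\big)_+w(a)\,da\right]dz.$$

Almost every $z\in G_\delta$ is an interior point of differentiability and a Lebesgue point of $w1_{G_\delta}$. At such a point the inner integral equals, up to $o(h^{d+1})$,

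$$w(z)\int_{\mathbb R^d}\big(u^\pm(z)-|v|\mp\nabla f(z)\cdot v\big)_+dv=w(z)\,\frac{\omega_d\,r^\pm(z)^{d+1}}{d+1}.$$

Here we used that the ellipsoid in (3) has volume $\omega_dt^d/w_g$. Both the inner integral and this expression are $O(h^{d+1})$ uniformly on $G_\delta$, so we may integrate the approximation. Finally, truncate $r^\pm$ at $Kh$ and let $\delta\to0$. ■

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Z$ be a standard Gaussian vector. The next lemma is a one-sided relative of Šidák's inequality [11], proved by a comparison in the spirit of [13]. The shift $\varphi/\Phi$ and the associated exponential tilt also appear in [9].

**Lemma 6** *Let $e_1,\dots,e_m$ be unit vectors, and let $v_i\ge0$ and $a>\varphi(v_i)/\Phi(v_i)$ for all $i$. Then*

$$\mathbb P(e_i\cdot Z\le v_i+a\text{ for all }i)\ge\prod_i\Phi(v_i).$$

**Proof.** Let $P$ be the polyhedron in question and let $b=\mathbb E[Z1_P(Z)]$. Some index $i$ has $e_i\cdot b\le0$. Otherwise $b\ne0$ and $P\subset P+tb$ for $t>0$, although $\mathbb P(Z\in P+tb)$ has derivative $-|b|^2$ at $t=0$.

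For this $i$, put $u=v_i+a$ and let $P'$ be the intersection of the other half-spaces. The function $G(t)=\mathbb P(Z\in P'\mid e_i\cdot Z=t)$ is log-concave, since marginals of log-concave functions are log-concave [10]. It satisfies $\int_{-\infty}^utG\varphi\le0$. Choose $\ell(t)=ce^{at}$ with $\int_{-\infty}^u(G-\ell)\varphi=0$. Since

$$\int_{-\infty}^ut\ell\varphi=ce^{a^2/2}\big(a\Phi(v_i)-\varphi(v_i)\big)>0,$$

we have $\int_{-\infty}^u(t-t_0)(G-\ell)\varphi<0$ for every real $t_0$.

The set $\{G>\ell\}$ is an interval, and it cannot contain all of $(-\infty,u)$. If it contained a point beyond $u$, some $t_0\le u$ would make the last integrand nonnegative. Hence $G\le\ell$ on $(u,\infty)$, and

$$\frac{\mathbb P(Z\in P)}{\mathbb P(Z\in P')}\ge\frac{\int_{-\infty}^u\ell\varphi}{\int_{-\infty}^\infty\ell\varphi}=\Phi(v_i).$$

Induction on $m$ finishes the proof. ■

We apply this to partial coverings by equal balls, a problem studied in [4].

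**Lemma 7** *There is an absolute constant $c_0$ with the following property. Let $\Omega\subset\mathbb R^d$ be compact with positive volume, and let $\theta>0$. As $n\to\infty$, any $n$ closed balls of volume $\theta|\Omega|/n$ each leave uncovered a fraction of $\Omega$ that is at least $p_d(\theta)-o(1)$, where*

$$p_d(\theta)=\max\{0,\ 1-\theta,\ e^{-\theta}-c_0d^{-9/20}\}.$$

**Proof.** Only the third bound needs proof. By taking $c_0$ large we may assume that $d$ is large and $\theta\le d$. Put

$$s=\sqrt{\log d},\quad K=4s,\quad a=d^{-1/2},\quad c=K^2(1-2sa),\quad b=K\sqrt{d/(d-c)}.$$

Dilate so that the balls have radius $\sqrt d$. Let $y$ be uniform in the dilated set, independent of $Z$, and let $y'=y+KZ/\sqrt d$. The dilation factor tends to infinity with $n$, so the total variation distance between the laws of $y$ and $y'$ tends to zero. It suffices to bound the probability that $y'$ is uncovered.

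The chi-square bound $\mathbb P(|Z|^2\le d-2s\sqrt d)\le e^{-s^2}$ [7, Lemma 1] shows that $K^2|Z|^2/d>c$ except with probability at most $1/d$. On this event, expanding $|y'-x|^2$ shows that $y'$ misses the ball centered at $x$ whenever

$$\frac{x-y}{r}\cdot Z\le v_x+a,\qquad\text{where } r=|x-y|,\quad v_x+a=\frac{\sqrt d\,(r^2-d+c)}{2Kr}.$$

The inequality $v_x+a\le u$ is equivalent to $r\le\sqrt{d-c}\,\exp(\operatorname{arsinh}(bu/d))$. The expected number of centers within $r$ of $y$ is at most $\theta(r/\sqrt d)^d$. Since $\operatorname{arsinh}t\le t+t^2/2$ for all real $t$,

$$\mathbb E\,\#\{x:v_x+a\le u\}\le\theta\,m(u),\qquad m(u)=\exp\Big(-\frac c2+bu+\frac{b^2u^2}{2d}\Big).$$

Now $m(s+a)=O(d^{-4})$, so all $v_x$ exceed $s$ except with probability $O(d^{-3})$. When they do, $\varphi(v_x)/\Phi(v_x)\le2\varphi(s)<a$. By Lemma 6, all the half-space conditions then hold with conditional probability at least

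$$\prod_x\Phi(v_x)\ge e^{-H},\qquad H=\sum_x\frac{1-\Phi(v_x)}{\Phi(s)}.$$

For a standard normal variable $Z_1$ we have $\mathbb EH\le\theta\,\mathbb E\,m(Z_1+a)/\Phi(s)$, and

$$\mathbb E\,m(Z_1+a)=\Big(1-\frac{b^2}d\Big)^{-1/2}\exp\Big(\frac{(a+b)^2}{2(1-b^2/d)}-\frac{a^2+c}2\Big)=1+O(d^{-1/2}\log^{3/2}d).$$

Also $\Phi(s)=1-O(d^{-1/2})$. By Jensen's inequality, $y'$ is uncovered with probability at least

$$\exp\big(-\theta(1+O(d^{-9/20}))\big)-O(1/d)\ge e^{-\theta}-O(d^{-9/20}).$$

All implied constants are absolute. ■

**Theorem 2** *Let $f$ be 1-Lipschitz on a convex body $D\subset\mathbb R^d$, with $A>0$. For every starting set and every way of breaking ties, the removal rule satisfies*

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N^*(\varepsilon)}\le\beta_d:=\min\Big\{\Big(1+\frac1d\Big)^{d+1},\ 1+Cd^{-1/5}\Big\}\le4,$$

*where $C$ is an absolute constant.*

**Proof.** Put

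$$\sigma_n=\Big(\frac A{n\omega_d}\Big)^{1/d},\qquad v_n=\frac{V(S_n)}{2A\sigma_n},\qquad\bar v=\limsup v_n.$$

By (5), $v_n$ is bounded. Since $V(S_{N(\varepsilon)-1})>\varepsilon$, Theorem 1 gives

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N^*(\varepsilon)}\le\Big(\frac{\bar v}{\omega_d^{1/d}q_d}\Big)^d. \tag{6}$$

Applying Lemma 7 and Fatou's lemma to (4) bounds the denominator:

$$\omega_d^{1/d}q_d\ge\int_0^\infty p_d(t^d)\,dt\ge\frac d{d+1}. \tag{7}$$

To bound $\bar v$, draw $x$ from $\nu/A$ and a sign uniformly at random. Let $\xi_n=r^\pm(x)/\sigma_n$ and $\zeta_n=\min\{\xi_n,K\}$. Lemmas 2 and 7 and the continuity of $p_d$ give

$$\liminf_n\mathbb P(\xi_n>t)\ge p_d(t^d)\qquad(t>0). \tag{8}$$

By Lemma 1(c) and bounded convergence, the set $\{w=0\}$ contributes $o(\sigma_n)$ to $V(S_n)$. By (5), $\xi_n>K$ only where $w<C'/K$. Hence

$$v_n\le\mathbb E\zeta_n+C''\,|\{0<w<C'/K\}|+o(1), \tag{9}$$

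and the middle term tends to zero as $K\to\infty$. For any $\tau>1/d$, Lemma 5 can be written

$$\frac{nM(S_n)}{2A\sigma_n}+o(1)\ge\frac{\mathbb E\zeta_n^{d+1}}{d+1}=\tau\,\mathbb E\zeta_n+\int_0^K(t^d-\tau)\,\mathbb P(\xi_n>t)\,dt.$$

Bound the probability by $1$ where $t^d<\tau$, and use (8) elsewhere. Then use (9) and let $K\to\infty$. We obtain $nM(S_n)/(2A\sigma_n)\ge\tau v_n-B(\tau)-o(1)$, where

$$B(\tau)=\int_0^{\tau^{1/d}}(\tau-t^d)\,dt-\int_{\tau^{1/d}}^\infty(t^d-\tau)\,p_d(t^d)\,dt.$$

Since $V(S_{n+1})\le V(S_n)-M(S_n)$ and $\sigma_n/\sigma_{n+1}=(1+1/n)^{1/d}$,

$$v_{n+1}\le v_n+\frac{B(\tau)-(\tau-1/d)v_n+o(1)}n.$$

The harmonic series diverges, so

$$\bar v\le\frac{B(\tau)}{\tau-1/d}. \tag{10}$$

First take $\tau=1+1/d$ and discard the second integral in $B$. This gives $\bar v^{\,d}\le1+1/d$. With (6) and (7) we obtain the bound $(1+1/d)^{d+1}$, which is at most $4$.

For the second bound we may assume that $d$ is large. Take $\tau=d^{-1/5}$, and put $\Gamma=\int_0^\infty e^{-t^d}dt\ge1/2$ and $\Delta(\theta)=e^{-\theta}-p_d(\theta)$. Then $0\le\Delta(\theta)\le\min\{\theta,\ c_0d^{-9/20},\ e^{-\theta}\}$. Substituting $\theta=t^d$ gives

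$$J:=\int_0^\infty(1+t^d)\Delta(t^d)\,dt=O(d^{-29/20}\log d)=O(d^{-7/5}).$$

By (7), $\omega_d^{1/d}q_d\ge\Gamma-J$. Moreover $\int_0^\infty(\tau-t^d)e^{-t^d}dt=(\tau-1/d)\Gamma$, so

$$B(\tau)-(\tau-1/d)\Gamma=\int_0^{\tau^{1/d}}(\tau-t^d)(1-e^{-t^d})\,dt+\int_{\tau^{1/d}}^\infty(t^d-\tau)\Delta(t^d)\,dt\le\frac{\tau^2}d+J.$$

By (10), $\bar v\le\Gamma+O(d^{-6/5})$. The right side of (6) is therefore at most $(1+O(d^{-6/5}))^d=1+O(d^{-1/5})$. ■

**Corollary 1** *Place points one at a time in a convex body $D$, each minimizing $\int_D\operatorname{dist}(x,S)\,dx$ given its predecessors. As the target value of this integral tends to zero, the number of points used is at most $\beta_d+o(1)$ times the least possible.*

**Proof.** For $f=0$ we have $V(S)=2\int_D\operatorname{dist}(x,S)\,dx$. The function $R_S(a,\cdot)$ is even and convex, so its minimum is at $0$. The removal rule is then the stated rule. ■

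No sequence of points fixed in advance has a ratio bounded over all $f$ with $A>0$. To see this, take $m$ balls with disjoint neighborhoods in $D$. For one of them, $E$, the neighborhood contains at most $n/m$ of the first $n$ points for infinitely many $n$. The function $f=\operatorname{dist}(\cdot,E)$ has $A=|E|$, and $u^+\ge\operatorname{dist}(\cdot,S)$ on $E$. By (4) and Theorem 1, the limit superior of the ratio is at least $m/2^d$.

## 5 Univariate sampling

In one variable the procedure of [14] starts from both endpoints and repeatedly bisects the interval with the largest parallelogram. By Theorem 2 and Corollary 1 of [14], it is an instance of the removal rule. We stop it when the total area is at most $\varepsilon$.

**Theorem 3** *Let $d=1$ and let $f$ be 1-Lipschitz with $A>0$. The midpoint procedure satisfies $\limsup_{\varepsilon\to0}N(\varepsilon)/N^*(\varepsilon)\le9/8$, with equality for constant $f$.*

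**Proof.** For $I=[a,b]$ put $\tau(I)=\sqrt{|I|^2-(f(b)-f(a))^2}$. The parallelogram over $I$ has area $\tau(I)^2/2$ [14, Theorem 3]. Let $\mu_n$ be the largest value of $\tau$ among the intervals after $n\ge3$ evaluations. It is positive because $A>0$, it is nonincreasing, and it tends to zero by Lemma 1. Each current interval $I$ is half of an earlier interval $I'$ with $\tau(I')\ge\mu_n$. In particular $2|I|\ge\mu_n$.

With $I$ the current interval containing $x$, put

$$H_n(x)=\frac{\mu_n+2\tau(I)^2/\mu_n}{|I|}\le\frac{3\mu_n}{|I|}\le6.$$

Then $\int_DH_n=(n-1)\mu_n+4V(S_n)/\mu_n$.

Let $x$ be a point of differentiability that is never sampled. If $|I|$ does not tend to zero, then $H_n(x)\to0$. Otherwise $\tau(I)/|I|$ and $\tau(I')/|I'|$ both tend to $w=w(x)$, so $s=\mu_n/|I|$ lies between $w-o(1)$ and $2w+o(1)$. If $w=0$, then again $H_n(x)\to0$. If $w>0$, then

$$H_n(x)=s+2w^2/s+o(1)\le3w+o(1).$$

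The arithmetic-geometric mean inequality and the reverse Fatou lemma now give $4\sqrt{(n-1)V(S_n)}\le3A+o(1)$. Hence $\limsup nV(S_n)\le9A^2/16$, while $\varepsilon N^*(\varepsilon)\to A^2/2$ by Theorem 1.

For constant $f$, take $n-1=3\cdot2^{k-1}$, when half of the $2^k$ equal intervals have been bisected. Then $(n-1)V(S_n)=9|D|^2/16$. Choosing $\varepsilon=V(S_n)$ and letting $k\to\infty$ gives equality. ■

## 6 Conclusions

For a fixed Lipschitz function with $A>0$, the asymptotic cost of a tight bracket depends on the function only through the Lorentzian area $A$ of its graph. The removal rule needs no estimate of $A$ or of the gradient, and it uses the tolerance only to stop. As the tolerance tends to zero, it nevertheless stays within a factor of $4$ of the best sample for that function, and within a factor tending to $1$ as the dimension grows. In one variable, one-step optimality does not give the least number of iterations, but asymptotically the excess is at most one eighth.

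The tolerance tends to zero before the dimension grows, and the convergence is not claimed to be uniform in $f$. When $A=0$, Lemma 1 gives $N(\varepsilon)=o(\varepsilon^{-d})$, but we prove no bound on the ratio. We do not claim that the constant $4$ or the exponent $1/5$ is sharp.
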